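# A Short Proof of the Oracle Property of Smooth-Threshold QIF Estimators for Linear Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longitudinal regression models often contain many covariates, only some of which affect the response. Tian and Xue (2014) select among them with smooth-threshold equations built from quadratic inference functions (QIF). We derive both of their asymptotic theorems from one fixed-point equation, without differentiating the estimated weight matrix. With $n$ subjects and $p$ covariates, a solution with error $O_p(\sqrt{p/n})$ exists and selection is consistent when $p^2/n\to0$. The active coefficients are asymptotically normal when $p^3/n\to0$. These are the original growth rates, and the original range of tuning parameters is covered. We assume independent clusters of bounded size, uniform moment, design and eigenvalue bounds, and an initial estimator with error $O_p(\sqrt{p/n})$. The published statement needs two repairs, which we show to be unavoidable: a minimum signal condition must be stated, and the normalizing matrix must be corrected.

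## KEYWORDS

Variable Selection; Longitudinal Data; Quadratic Inference Functions; Diverging Number of Parameters; Oracle Property; Fixed Point

## 1. Introduction

Measurements taken on one subject over time are usually dependent, and efficient regression has to use that dependence. Liang and Zeger [1] do so through a working correlation matrix in generalized estimating equations (GEE). Qu *et al.* [2] expand the inverse of this matrix in a known basis and combine the resulting moment conditions in a quadratic inference function (QIF).

With many covariates, one also wants the oracle property of Fan and Li [3]: the zero coefficients are identified, and the others are estimated as well as if the zeros were known. Cho and Qu [4] obtained it for penalized QIF in diverging dimension. Ueki [5] introduced smooth-threshold estimating equations, which Lai *et al.* [6] and Li *et al.* [7] applied to clustered data. Tian and Xue [8] combined smooth thresholds with QIF in diverging dimension, and their two theorems are the subject of this paper. Fu *et al.* [9] later gave analogous results for a robust GEE. We know of no later proof for the estimator of [8].

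The argument in [8] follows Wang [10]. It expands the estimating function to determine a sign on a sphere and so locate a root. It then expands the function again at the root, estimates the threshold term, and checks a Lindeberg condition. The estimating function contains the inverse of a random, parameter-dependent weight matrix. Bounds are assumed on two derivatives of that matrix and on the third derivatives of the QIF.

Our proof is simpler in three respects: 1) one fixed-point equation gives existence, the rate and the linear expansion; 2) neither the estimating function nor the weight matrix is differentiated, because the three factors of the estimating function are approximated separately; 3) the matrix approximations all rest on one variance calculation. The hypotheses are dimension-uniform forms of some of those in [8], together with sampling conventions and a signal condition that are implicit there.

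The tools are not new. The selection step is Ueki's argument [5], also used in [6,8]. Brouwer's theorem was applied to likelihood equations by Aitchison and Silvey [11]. Kuchibhotla [12] obtains existence and expansion together from Banach's fixed point theorem, which requires control of the Jacobian of the estimating function. Second-moment estimates for weight matrices of growing size are familiar from Donald *et al.* [13]. Our contribution is to arrange these ideas so that this Jacobian is never needed.

Section 2 defines the estimator and states the theorems. Section 3 compares them with the published statements and justifies the repairs. Section 4 is a brief discussion. The proofs are in the **Appendix**.

## 2. Automatic Variable Selection Procedure

### 2.1. Model and Notation

Subject $i$ supplies a response $Y_i\in\mathbb R^{m_i}$ and an $m_i\times p$ matrix $X_i$ with rows $X_{ij}^{\mathrm T}$, where $p=p_n$. The subjects are independent but need not be identically distributed, and

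$$Y_i=X_i\beta_0+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad \operatorname{Var}(\varepsilon_{ij}\mid X_i)=v(X_{ij}^{\mathrm T}\beta_0),\tag{2.1}$$

with $v$ known. Put $\mathcal A_0=\{j:\beta_{0j}\ne0\}$. Its size $s\ge1$ may grow with $n$. Let $X_{i0}$ consist of the columns of $X_i$ indexed by $\mathcal A_0$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2. Quadratic Inference Functions

Take a fixed number $K$ of known basis matrices $M_1,\dots,M_K$, of the size appropriate to each subject. Let $A_i$ be the diagonal matrix of the variances in (2.1). The calculations in [8] hold $A_i$ fixed. We also allow it to be recomputed at each $\beta$ as $\operatorname{diag}\{v(X_{ij}^{\mathrm T}\beta)\}$. With $W_i=X_i$, define

$$g_i(\beta)=\begin{pmatrix}W_i^{\mathrm T}A_i^{-1/2}M_1A_i^{-1/2}(Y_i-X_i\beta)\\ \vdots\\ W_i^{\mathrm T}A_i^{-1/2}M_KA_i^{-1/2}(Y_i-X_i\beta)\end{pmatrix},\qquad g_n=\frac1n\sum_{i=1}^ng_i,\qquad \Omega_n=\frac1n\sum_{i=1}^ng_ig_i^{\mathrm T}.\tag{2.2}$$

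The QIF is $g_n^{\mathrm T}\Omega_n^{-1}g_n$, and the associated estimating function is

$$U_n(\beta)=n\,\dot g_n(\beta)^{\mathrm T}\Omega_n(\beta)^{-1}g_n(\beta),\qquad \dot g_n=\partial g_n/\partial\beta^{\mathrm T}.\tag{2.3}$$

### 2.3. Smooth-Threshold Equations Based on QIF

Given an initial estimator $\tilde\beta$, a fixed $\gamma>0$ and $\lambda=\lambda_n>0$, set

$$\hat\delta_j=\min\bigl(1,\lambda/|\tilde\beta_j|^{1+\gamma}\bigr),\qquad \hat\Delta=\operatorname{diag}(\hat\delta_j),\qquad \mathcal A=\{j:\hat\delta_j\ne1\}.$$

The estimator of [8] solves

$$(I-\hat\Delta)U_n(\beta)+\hat\Delta\beta=0.\tag{2.4}$$

Two versions of the moment vector occur in [8]. The *full version*, with $W_i=X_i$, appears in the defining equation. The *reduced version*, in which $W_i$ keeps only the columns in $\mathcal A$, appears in the algorithm and underlies the stated limiting variance. We treat both at once.

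### 2.4. Asymptotic Properties

Define

$$\Sigma_n=E\,\Omega_n(\beta_0),\qquad J_n=\frac1n\sum_{i=1}^nE\begin{pmatrix}W_i^{\mathrm T}A_i^{-1/2}M_1A_i^{-1/2}X_{i0}\\ \vdots\\ W_i^{\mathrm T}A_i^{-1/2}M_KA_i^{-1/2}X_{i0}\end{pmatrix},\qquad H_n=J_n^{\mathrm T}\Sigma_n^{-1}J_n.$$

Here $A_i$ is evaluated at $\beta_0$, with $W_i=X_i$ in the full version and $W_i=X_{i0}$ in the reduced version. In the following conditions, the positive constants $c$ and $C$ do not depend on $n$.

**(B1).** $m_i\le C$, $\|M_k\|\le C$, $E\|\varepsilon_i\|^4\le C$ and $\|X_{ij}\|\le C\sqrt p$.

**(B2).** $c\le v(X_{ij}^{\mathrm T}\beta_0)\le C$. If $A_i$ is recomputed at $\beta$, then within distance $c$ of each $X_{ij}^{\mathrm T}\beta_0$ the function $v$ is twice continuously differentiable, with $c\le v\le C$ and $|v'|+|v''|\le C$.

**(B3).** $\Sigma_n\succeq cI$, $H_n\succeq cI$ and $\|n^{-1}\sum_iE X_{i0}^{\mathrm T}X_{i0}\|\le C$.

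**(B4).** $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/n})$.

**(B5).** $\min_{j\in\mathcal A_0}|\beta_{0j}|\ge3\lambda^{1/(1+\gamma)}$ for all large $n$.

**Theorem 1.** Assume (B1)–(B5), $p^2/n\to0$, $\lambda=O(1)$ and $(n/p)^{(1+\gamma)/2}\lambda\to\infty$. In either version there is an estimator $\hat\beta$ that solves (2.4) with probability tending to one and satisfies

$$\|\hat\beta-\beta_0\|=O_p\bigl(\sqrt{p/n}\bigr).$$

The next theorem applies to every estimator with these two properties.

**Theorem 2.** Under the assumptions of Theorem 1, the following hold.

1) *Selection consistency:* $P(\mathcal A=\mathcal A_0)\to1$.

2) *Asymptotic normality:* suppose also that $p^3/n\to0$. If $q$ is fixed and $B_n$ are nonrandom $q\times s$ matrices with $B_nB_n^{\mathrm T}\to G$, then

$$\sqrt n\,B_nH_n^{1/2}\bigl(\hat\beta_{\mathcal A_0}-\beta_{0,\mathcal A_0}\bigr)\xrightarrow{L}N(0,G).$$

**Remark.** The requirement $\sqrt n\lambda\to0$ of [8] implies $\lambda=O(1)$; it is also dispensed with in [9]. An oracle knowing $\mathcal A_0$ would solve (2.4) with $\hat\delta_j=0$ on $\mathcal A_0$ and $\hat\delta_j=1$ elsewhere. The proof applies to that equation too and gives the same limit, which is the oracle property.

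## 3. Comparison with the Published Statement

### 3.1. Regularity Conditions

Conditions (C1)–(C8) of [8] are largely worded as for matrices of fixed size. We read their bounds as uniform in $n$ and their limits in spectral norm. In particular, the limits $J_0$ in (C3) and $\Omega_0$ in (C4) are taken to have singular values bounded away from zero and infinity.

- (B1) consists of the error moment in (C2) and the bound (C7), with bounded clusters and basis matrices made explicit. Model (2.1) also makes explicit independence and conditioning on all of $X_i$. The latter ensures $Eg_i(\beta_0)=0$.
- For fixed $A_i$, (B2) is (C6) together with a bound on $A_i^{-1/2}$.
- (B3) follows from (C3) and (C4). The calculation (A.4), before standardization, shows that $\Sigma_n$ and $\Omega_n(\beta_0)$ have the same limit. Also $H_n\succeq J_n^{\mathrm T}J_n/\|\Sigma_n\|$, and the full $J_n$ contains the rows of the reduced one, whose limit is $J_0$. The third inequality comes from the first block of (C3) when $M_1=I$, as in both bases of [8].
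- For fixed $A_i$ and a basis without the identity, the derivative bound in (C4) can replace that third inequality. Its only use is then to obtain $\|\Omega_n(\beta)-\Omega_n(\beta_0)\|=O_p(\sqrt p)\|\beta-\beta_0\|$, which uniformly bounded partial derivatives give directly.
- (B4) is assumed in Section 2.4 of [8]. If (B3) holds with all covariates treated as active, Steps 2 and 3 of the Appendix, with $\Lambda=0$, also produce a root of $U_n=0$ with this rate.
- (B5) is automatic when $\lambda\to0$ and the nonzero coefficients stay away from zero. It is not listed in [8], but the proof there needs the smallest signal to exceed $(\sqrt n\lambda)^{1/(1+\gamma)}$, which is stronger.

Conditions (C1), (C5) and (C8) are not used. Finally, [8] prints $n^{-2}$ in the definition of $\Omega_n$, although (C4) calls for $n^{-1}$. The printed factor only divides the term $n^{-1}\Lambda b$ in (A.1) by a further $n$, so the conclusions hold for that estimator too.

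### 3.2. The Normalizing Matrix

Write $H_0=J_0^{\mathrm T}\Omega_0^{-1}J_0$ for the reduced version. Where we have $H_n^{1/2}$, [8] prints $H_0^{-1/2}J_0$. For $K\ge2$ this product is undefined, since its factors are $s\times s$ and $Ks\times s$. For $K=1$, doubling $M_1$ doubles the product without changing the estimator.

The correct factor is $H_0^{-1/2}J_0^{\mathrm T}\Omega_0^{-1}J_0=H_0^{1/2}$. For the reduced version, Theorem 2 holds with this factor: since $\|H_n-H_0\|\to0$, one may apply the theorem to $B_nH_0^{1/2}H_n^{-1/2}$. The full version needs its own $H_n$, as the next example shows.

**Example 1.** Let $m_i=2$, $K=1$, $M_1=I$ and $v\equiv1$. Take $p=\lfloor n^{1/4}\rfloor$, $\gamma=1$ and $\lambda=n^{-3/5}$, which meet the growth and tuning conditions of [8]. Let $\varepsilon_i\sim N(0,R)$, where $R$ has unit diagonal and correlation $\alpha\in(0,1)$. The first two columns of $X_i$ form $I_2$. Its other entries are independent symmetric signs, independent of $\varepsilon_i$. Least squares minimizes the QIF and satisfies (B4).

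If $\beta_0=e_1$, the reduced version has $J_0=\Omega_0=1$, so the printed limit of $\sqrt n(\hat\beta_1-1)$ is $N(0,1)$. The full version has $\Sigma_n=\operatorname{diag}(R,2I_{p-2})$ and $J_n=e_1$. By Theorem 2, its actual limit is $N(0,1-\alpha^2)$.

### 3.3. The Signal Condition

Both theorems fail if (B5) is simply omitted.

**Example 2.** In Example 1 take instead $\beta_{0j}=2^{-j}$ for all $j$, so that (B1)–(B4) still hold. Put $\theta=\lambda^{1/2}$. For large $n$, some $j\le p$ has $\theta/4<\beta_{0j}\le\theta/2$. Since $\|\tilde\beta-\beta_0\|=o_p(\theta)$, we have $\hat\delta_j=1$ with probability tending to one. Then $\mathcal A\ne\mathcal A_0$, and every solution has error at least $\theta/4$, which is of larger order than $\sqrt{p/n}$.

## 4. Discussion

The proof shows where the two growth conditions enter. The random matrices in $U_n$ differ from their population values by $O_p(p/\sqrt n)$, and existence needs only that this error vanish. The error multiplies a standardized moment vector of length $O_p(\sqrt p)$, and normality follows when the product $p^{3/2}/\sqrt n$ vanishes. We do not claim that these growth rates are optimal. As in [8], the theorems concern nonrandom tuning sequences and solutions near $\beta_0$. They do not address data-driven tuning or the convergence of an algorithm.

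## Appendix. Proof of Theorems

We use two classical results.

- *Brouwer's theorem.* A continuous map of a closed Euclidean ball into itself has a fixed point.
- *Lyapunov's theorem.* If each row $\zeta_{n1},\dots,\zeta_{nn}$ is independent and centered, $\sum_iE\zeta_{ni}^2\to\sigma^2$ and $\sum_iE\zeta_{ni}^4\to0$, then $\sum_i\zeta_{ni}\xrightarrow{L}N(0,\sigma^2)$. For $\sigma=0$ this is Chebyshev's inequality.

Write $\eta=p/\sqrt n\to0$, $b=\beta_{\mathcal A_0}$, $b_0=\beta_{0,\mathcal A_0}$ and $u=b-b_0$. Functions of $b$ are evaluated with the other coordinates of $\beta$ equal to zero, and $\dot g_n(b)$ is the derivative in $b$. In the reduced version they are formed with $W_i=X_{i0}$. The constant $C$ may change from line to line.

### Proof of Theorem 1

*Step 1: thresholding.* The number $\theta=\lambda^{1/(1+\gamma)}$ is bounded, and $\theta/\sqrt{p/n}\to\infty$. By (B4), the event $\|\tilde\beta-\beta_0\|\le\theta$ has probability tending to one. On this event, $\hat\delta_j=1$ for $j\notin\mathcal A_0$. For $j\in\mathcal A_0$, (B5) gives $|\tilde\beta_j|\ge2\theta$, so $\hat\delta_j\le\theta/|\tilde\beta_j|\le1/2$. Hence $\mathcal A=\mathcal A_0$, and (2.4) says that $\beta$ vanishes off $\mathcal A_0$ and

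$$\dot g_n(b)^{\mathrm T}\Omega_n(b)^{-1}g_n(b)+n^{-1}\Lambda b=0,\qquad \Lambda=\operatorname{diag}\Bigl(\frac{\hat\delta_j}{1-\hat\delta_j}\Bigr)_{j\in\mathcal A_0}.\tag{A.1}$$

Since $0\le\Lambda_{jj}\le2\theta/|\tilde\beta_j|\le1$,

$$\|\Lambda b\|\le\|\Lambda\tilde\beta_{\mathcal A_0}\|+\|b-\tilde\beta_{\mathcal A_0}\|\le3\theta\sqrt p+\|u\|.\tag{A.2}$$

*Step 2: the two random matrices.* Replacing each $g_i$ by $\Sigma_n^{-1/2}g_i$, and $J_n$ by $\Sigma_n^{-1/2}J_n$, changes neither (A.1) nor $H_n$. We do so, and thus have $\Sigma_n=I$ and $H_n=J_n^{\mathrm T}J_n$. We claim that for any random radius $\rho=O_p(\sqrt{p/n})$, uniformly on $\|u\|\le\rho$,

$$\dot g_n(b)=-J_n+O_p(\eta),\qquad \Omega_n(b)=I+O_p(\eta).\tag{A.3}$$

We can write $g_i(b)=Z_ih_i(X_{i0}u)$. Here $Z_i$ is $I_K\otimes W_i^{\mathrm T}$ premultiplied by the standardizing matrix. The function $h_i(t)$ stacks the vectors $A_i^{-1/2}M_kA_i^{-1/2}(\varepsilon_i-t)$, where a recomputed $A_i$ is evaluated at the mean $X_i\beta_0+t$.

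Put $w_i=1+\|\varepsilon_i\|$. By (B1)–(B3), $\|Z_i\|_F$ and $\|X_{i0}\|_F$ are at most $C\sqrt p$, and $h_i$ and its first two derivatives are bounded by $Cw_i$ on $\|t\|\le c$. With probability tending to one, all the points $X_{i0}u$ lie in that ball, because $\sqrt p\,\rho=O_p(\eta)$.

Consider the three matrices

$$\Omega_n(b_0),\qquad \dot g_n(b_0)=\frac1n\sum_iZ_i\dot h_i(0)X_{i0},\qquad S=\frac1n\sum_iw_i^2X_{i0}^{\mathrm T}X_{i0}.$$

The first has mean $I$. The second has mean $-J_n$, since any terms from differentiating $A_i$ are linear in $\varepsilon_i$ given $X_i$. The third has a mean of bounded norm, by (B3) and $E(w_i^2\mid X_i)\le C$. Each is an average of independent matrices $T_i$ with $\|T_i\|_F\le Cpw_i^2$, so

$$E\Bigl\|\frac1n\sum_i(T_i-ET_i)\Bigr\|_F^2\le\frac1{n^2}\sum_iE\|T_i\|_F^2\le C\eta^2.\tag{A.4}$$

This proves (A.3) at $b_0$ and shows that $\|S\|=O_p(1)$.

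To pass from $b_0$ to $b$, let $e$ be a unit vector. By the Cauchy–Schwarz inequality,

$$\|\{\dot g_n(b)-\dot g_n(b_0)\}e\|\le\frac{C\sqrt p}n\sum_iw_i\|X_{i0}u\|\,\|X_{i0}e\|\le C\sqrt p\,\|S\|\rho=O_p(\eta).$$

Next, $\Omega_n(b)=D(b)D(b)^{\mathrm T}$, where $D(b)$ has columns $n^{-1/2}g_i(b)$, and

$$\|D(b)-D(b_0)\|_F^2\le\frac{Cp}n\sum_iw_i^2\|X_{i0}u\|^2\le Cp\,\|S\|\rho^2=O_p(\eta^2).$$

Since $\|D(b_0)\|^2=\|\Omega_n(b_0)\|=O_p(1)$, it follows that $\Omega_n(b)-\Omega_n(b_0)=O_p(\eta)$. This proves (A.3).

*Step 3: the fixed-point equation.* Put

$$z=\sqrt n\,H_n^{1/2}u,\qquad \Gamma=J_nH_n^{-1/2},\qquad \xi=\sqrt n\,g_n(b_0).$$

Then $\Gamma^{\mathrm T}\Gamma=I$. The vector $\xi$ has mean zero, identity covariance and at most $Kp$ coordinates, so $\|\xi\|=O_p(\sqrt p)$. By (A.3) and $H_n\succeq cI$, uniformly on $\|u\|\le\rho$,

$$-\dot g_n(b)H_n^{-1/2}=\Gamma+O_p(\eta),\qquad \Omega_n(b)^{-1}=I+O_p(\eta),\qquad \sqrt n\,g_n(b)=\xi-\{\Gamma+O_p(\eta)\}z.$$

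The last relation comes from integrating $\dot g_n$ along the segment from $b_0$ to $b$. Multiplied by $-\sqrt nH_n^{-1/2}$, the left side of (A.1) therefore becomes

$$\{\Gamma+O_p(\eta)\}^{\mathrm T}\{I+O_p(\eta)\}\bigl[\xi-\{\Gamma+O_p(\eta)\}z\bigr]-n^{-1/2}H_n^{-1/2}\Lambda b.$$

Write this expression as $\Gamma^{\mathrm T}\xi-z+r(z)$. By (A.2), the term containing $\Lambda$ is $O_p(\sqrt{p/n})$, hence $O_p(\eta\sqrt p)$. So, with probability tending to one, (A.1) is equivalent on $\|u\|\le\rho$ to

$$z=\Gamma^{\mathrm T}\xi+r(z),\qquad\text{where}\quad \|r(z)\|\le\kappa\,(\sqrt p+\|z\|),\quad \kappa=O_p(\eta).\tag{A.5}$$

Here $\kappa$ does not depend on $z$, and $r$ is continuous because $\Omega_n(b)$ is invertible throughout the ball.

Now take $L=\|\xi\|+\sqrt p=O_p(\sqrt p)$ and $\rho=L/\sqrt{cn}$, so that $\|z\|\le L$ implies $\|u\|\le\rho$. With probability tending to one, $\kappa(\sqrt p+L)\le\sqrt p$. The map $z\mapsto\Gamma^{\mathrm T}\xi+r(z)$ then sends the ball $\|z\|\le L$ into itself, and Brouwer's theorem gives a fixed point. The corresponding $\hat\beta$ solves (2.4) and satisfies

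$$\|\hat\beta-\beta_0\|\le\rho=O_p\bigl(\sqrt{p/n}\bigr).$$

For definiteness, take the lexicographically smallest fixed point, and set $\hat\beta=0$ on the exceptional event. ∎

### Proof of Theorem 2

Part 1) was proved in Step 1.

For part 2), apply (A.5) with $\rho=\|\hat\beta-\beta_0\|$ and $\hat z=\sqrt nH_n^{1/2}(\hat\beta_{\mathcal A_0}-b_0)$. With probability tending to one, $(1-\kappa)\|\hat z\|\le\|\xi\|+\kappa\sqrt p$. Thus $\|\hat z\|=O_p(\sqrt p)$, and (A.5) reads

$$\hat z=\Gamma^{\mathrm T}\xi+O_p\bigl(p^{3/2}/\sqrt n\bigr)=\Gamma^{\mathrm T}\xi+o_p(1).\tag{A.6}$$

Fix $a\in\mathbb R^q$. The variable $a^{\mathrm T}B_n\Gamma^{\mathrm T}\xi$ is the sum of the independent centered variables $\zeta_{ni}=n^{-1/2}a^{\mathrm T}B_n\Gamma^{\mathrm T}g_i(b_0)$. Since $\|B_n\|$ is bounded and $\|g_i(b_0)\|\le C\sqrt p\,w_i$,

$$\sum_iE\zeta_{ni}^2=a^{\mathrm T}B_nB_n^{\mathrm T}a\to a^{\mathrm T}Ga,\qquad \sum_iE\zeta_{ni}^4\le C\|a\|^4\,\frac{p^2}n\to0.$$

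Lyapunov's theorem and (A.6) give $a^{\mathrm T}B_n\hat z\xrightarrow{L}N(0,a^{\mathrm T}Ga)$. As $a$ is arbitrary, the Cramér–Wold device gives $B_n\hat z\xrightarrow{L}N(0,G)$. ∎
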